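# Computation versus conservatism in stochastic MPC with intermittent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the computation needed to reduce the conservatism of affine, fixed-gain predictions in stochastic model predictive control (MPC). The setting is a linear system with Gaussian noise and Bernoulli sensor losses, a discounted quadratic cost and a discounted expectation constraint. The discount factor and the arrival probability are fixed. Given a predicted policy of the form proposed by Yan, Cannon and Goulart and an integer $T$, a randomised algorithm constructs one semidefinite program. Its running time is linear in $T$, up to factors polynomial in the problem size and in $\log T$. With high probability, the program yields controllers whose cost and constraint values are at most $1+\delta$ times those of any admissible causal policy plus $1/T$ times those of the given policy. Our main result is that the exponent of $T$ is optimal under the randomised Strong Exponential Time Hypothesis. The lower bound holds for stable single-input single-output plants of growing order. It applies both to certifying feasibility and to computing the first control move.

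## 1 Introduction

When measurements travel over a lossy network, the quality of the state estimate depends on which packets arrive. A controller subject to an expectation constraint must therefore budget for exponentially many future loss patterns. Yan, Cannon and Goulart (2020) deal with this by predicting with a fixed-gain observer and an input that is affine in the received innovations. The result is a convex program, on which their feasibility condition and cost bound rest. It is natural to ask how much better any other design method could do with a given amount of computation.

The source of the conservatism is well understood. The Kalman filter remains optimal under packet losses and the separation principle holds, but the expected error covariance is usually replaced by an upper bound from a modified Riccati equation (Sinopoli et al., 2004; Schenato et al., 2007). This bound can diverge while the true expectation stays bounded (Elia, 2005; Mo and Sinopoli, 2010; Park and Sahai, 2013). Smith and Seiler (2003) improve on fixed gains by scheduling on a finite loss history, and Dolz et al. (2014) study the resulting balance between performance and complexity. These works concern particular estimator structures and do not limit what other algorithms can achieve.

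On the complexity side, Provan and Ball (1983) show that exact evaluation of network reliability is #P-hard. Ye et al. (2020) show that sensor selection and sensor attack for Kalman filtering are NP-hard to approximate within any constant factor. The latter is the closest hardness result we know, but there the missing sensors are chosen by an optimiser rather than at random. Neither result gives the rate at which computation can be exchanged for conservatism.

This paper determines that rate. Let $S$ be the size of the problem data, and fix the discount factor and arrival probability. For Gaussian noise, the contributions are as follows:

- A fixed-gain policy can serve as an importance sampling distribution over loss patterns. In time $T\cdot\mathrm{poly}(S,\log T)$ this gives a semidefinite program (SDP) that, with high probability, is exact up to a small relative error plus $1/T$ times the policy's own values.
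- Under the randomised Strong Exponential Time Hypothesis (SETH), no algorithm achieves this in time $T^{1-\alpha}\mathrm{poly}(S)$ for any $\alpha>0$. This remains true if the relative error may be any fixed power of $T$, and for single-input single-output plants with a nilpotent state matrix.
- The same lower bound holds for computing the mean first input of a policy of comparable quality. It therefore covers receding horizon controllers that issue no certificate.

The sampling scheme follows the principle of Karp, Luby and Madras (1989) of sampling from a tractable upper bound. The reduction splits variables as in Pătraşcu and Williams (2010), and compresses clauses by Chinese remaindering as in Williams (2018) and Chen (2018). It then linearises a polynomial equation with tensors, a device that Bhattiprolu et al. (2024) use for sparse vectors in real subspaces. Related tight lower bounds are known for approximate covering (Karthik et al., 2019; Lin, 2019) and sparse regression (Gupte and Vaikuntanathan, 2021). Here every scalar measurement is lost independently, so we need a tight exponent, an arbitrarily large gap and very short code blocks simultaneously. The construction is proved in full.

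Section 2 states the problem and Section 3 reformulates it in terms of moments. Section 4 gives the algorithm. Section 5 constructs hard estimation problems, from which Section 6 derives the lower bound. Section 7 gives an example with an exponential gap, and Section 8 concludes.

*Notation*: The symbol $\preceq$ denotes the semidefinite order, $X^\dagger$ the pseudoinverse, $\otimes$ the tensor product and $\|\cdot\|_F$ the Frobenius norm. Logarithms are to base 2. A matrix $W$ of order $n_x+n_u$ has blocks $W_{xx},W_{xu},W_{ux},W_{uu}$.

## 2 Problem description

### 2.1 System model and feedback information

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k, \tag{1}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. The variable $\gamma_k$ equals $1$ with probability $\lambda$ and $0$ with probability $p:=1-\lambda$.

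**Assumption 1.** The variables $x_0,w_k,v_k,\gamma_k$, $k\ge0$, are mutually independent, with $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$ and $v_k\sim\mathcal N(0,\Sigma_v)$. Here $\Sigma_0,\Sigma_w\succeq0$ and $\Sigma_v\succ0$.

A *policy* $\kappa$ chooses $u_k$ as a measurable function of $\mathcal I_k:=\{(z_j,\gamma_j)\}_{j\le k}$. It is *admissible* if the following sum is finite:

$$Z^\kappa:=\sum_{k\ge0}\beta^kZ_k^\kappa,\qquad Z_k^\kappa:=\mathbb E\left\{\begin{bmatrix}x_k\\u_k\end{bmatrix}\begin{bmatrix}x_k\\u_k\end{bmatrix}^\top\right\}.$$

### 2.2 Optimal control problem

For $Q\succeq0$, $R\succ0$ and a matrix $H$, define

$$J(\kappa):=\sum_{k\ge0}\beta^k\,\mathbb E\{x_k^\top Qx_k+u_k^\top Ru_k\},\qquad G(\kappa):=\sum_{k\ge0}\beta^k\,\mathbb E\|Hx_k\|^2 .$$

The optimal cost and the limit of feasibility are

$$J^*(\epsilon):=\inf\{J(\kappa):G(\kappa)\le\epsilon\},\qquad \epsilon^*:=\inf G(\kappa), \tag{2}$$

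where both infima are over admissible policies.

Yan et al. (2020) optimise over predicted policies of the form

$$\begin{aligned}u_k&=K\hat x_k+c_k+\textstyle\sum_{j\le k}L_{k,j}\zeta_j,\qquad \zeta_k=\gamma_k(y_k-C\hat x_k),\\ \hat x_{k+1}&=A\hat x_k+Bu_k+AM\zeta_k .\end{aligned}\tag{3}$$

Here $c_k=0$ and $L_{k,j}=0$ for $k\ge N$, the matrix $A+BK$ is Schur stable, and the recursion with matrix $A(I-\gamma_kMC)$ is mean-square stable. We call any such policy a *plan* and denote it by $\pi$. For given $K,M,N$, their MPC problem is initially feasible exactly when some plan has $G(\pi)\le\epsilon$. Their cost bound is the least $J(\pi)$ among those plans.

**Remark 1.** Yan et al. (2020) specify only the first two moments of the noise. A guarantee valid for all such distributions must hold for the Gaussian one, so our lower bound applies to such guarantees too. Conversely, the controllers constructed below are affine for each loss pattern, so their values of $J$ and $G$ depend only on these moments.

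### 2.3 Computational model

The numbers $\beta,\lambda\in(0,1)$ are fixed rationals. An *instance* consists of rational problem data and a rational plan $\pi$, and $S$ is its length in bits. Time means expected number of bit operations.

The lower bound uses the following hypothesis. It follows from randomised SETH (Impagliazzo and Paturi, 2001) by the sparsification lemma (Impagliazzo, Paturi and Zane, 2001).

**Assumption 2.** For every $\alpha>0$ there is an integer $\Delta$ with the following property. No randomised algorithm with error probability at most $1/3$ decides, in time $O(2^{(1-\alpha)n})$, the satisfiability of formulas in conjunctive normal form with $n$ variables and at most $\Delta n$ clauses.

## 3 Moment formulation

Let $\tilde x_k:=\mathbb E\{x_k\mid\mathcal I_k\}$. Let $P_k^-$ and $P_k$ be the covariances of $x_k$ given $\mathcal I_{k-1}$ and $\mathcal I_k$ respectively. Under every policy these quantities are generated by the Kalman filter, and the covariances depend only on the loss pattern (Schenato et al., 2007). Define

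$$\mathcal P:=\sum_{k\ge0}\beta^k\,\mathbb E P_k,\qquad \Theta:=\sum_{k\ge0}\beta^k\,\mathbb E\{P_k^--P_k\}.$$

Both are finite whenever an admissible policy exists, since $\mathbb EP_k^-\preceq\mathbb E\{x_kx_k^\top\}$.

Put $F:=[A\ \ B]$. Given matrices $\hat P$ and $\hat\Theta$, consider the constraints

$$W\succeq0,\qquad W_{xx}\succeq\beta FWF^\top+\hat x_0\hat x_0^\top+\hat\Theta \tag{4}$$

and the affine functions

$$\hat J(W):=\operatorname{tr}\bigl(Q(W_{xx}+\hat P)\bigr)+\operatorname{tr}(RW_{uu}),\qquad \hat G(W):=\operatorname{tr}\bigl(H(W_{xx}+\hat P)H^\top\bigr).$$

The next lemma adapts the usual covariance formulation of linear-quadratic control (e.g. Gattami, 2010).

**Lemma 2.** *(i) For every admissible $\kappa$, the matrix $W^\kappa:=Z^\kappa-\operatorname{diag}(\mathcal P,0)$ is positive semidefinite and*

$$W^\kappa_{xx}=\beta FW^\kappa F^\top+\hat x_0\hat x_0^\top+\Theta.$$

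*(ii) Suppose that $\hat P\succeq\mathcal P$, $\hat\Theta\succeq\Theta$ and $W$ satisfies (4). Then the policy $u_k=K_W\tilde x_k$, with $K_W:=W_{ux}W_{xx}^\dagger$, is admissible and has $J\le\hat J(W)$ and $G\le\hat G(W)$.*

*Proof:* The error $x_k-\tilde x_k$ has zero mean given $\mathcal I_k$. Hence $W^\kappa$ is the discounted second moment of $(\tilde x_k,u_k)$. Moreover

$$\tilde x_0=\hat x_0+\iota_0,\qquad \tilde x_{k+1}=A\tilde x_k+Bu_k+\iota_{k+1},$$

where $\iota_k$ has zero mean given $\mathcal I_{k-1}$ and second moment $\mathbb E\{P_k^--P_k\}$. Summing second moments with weights $\beta^k$ proves (i).

For (ii), the Schur complement gives

$$W\succeq\begin{bmatrix}I\\K_W\end{bmatrix}W_{xx}\begin{bmatrix}I\\K_W\end{bmatrix}^\top. \tag{5}$$

Write $A_W:=A+BK_W$. Substituting (5) into (4) and iterating yields

$$W_{xx}\succeq\sum_{j\ge0}\beta^jA_W^j(\hat x_0\hat x_0^\top+\Theta)(A_W^j)^\top .$$

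The right side is the discounted second moment of $\tilde x_k$ under the stated policy. By (5), that of $(\tilde x_k,u_k)$ is at most $W$. Adding $\operatorname{diag}(\mathcal P,0)$ proves (ii). ∎

Problem (2) is thus an SDP once $\mathcal P$ and $\Theta$ are known. Any upper bounds on these two matrices give a safe design.

## 4 Reducing conservatism by sampling

Call $(\hat P,\hat\Theta)$ a *$(T,\delta)$-certificate* if $\hat P\succeq\mathcal P$, $\hat\Theta\succeq\Theta$ and, for every admissible $\kappa$, some $W$ satisfies (4) together with

$$\hat J(W)\le(1+\delta)J(\kappa)+\frac{J(\pi)}T,\qquad \hat G(W)\le(1+\delta)G(\kappa)+\frac{G(\pi)}T. \tag{6}$$

For such a pair, Lemma 2 shows that the infimum $\hat\epsilon$ of $\hat G$ subject to (4) obeys

$$\epsilon^*\le\hat\epsilon\le(1+\delta)\epsilon^*+G(\pi)/T. \tag{7}$$

Similarly, suppose that $\epsilon$ is feasible in (2). Minimising $\hat J$ subject to (4) and $\hat G\le(1+\delta)\epsilon+G(\pi)/T$ then gives a value of at most $(1+\delta)J^*(\epsilon)+J(\pi)/T$. Every feasible point provides a controller. The dimension of these SDPs does not depend on $T$.

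We first record what can be computed about a plan.

**Lemma 3.** *Under a plan $\pi$, the matrix $Z^\pi$ is finite and computable in time $\mathrm{poly}(S)$. For $-1\le j\le k$, the matrix $\mathbb E\{x_kx_k^\top\mid\gamma_0,\dots,\gamma_j\}$ is computable in time $\mathrm{poly}(S,k)$. For every integer $T\ge1$ one can compute an integer $0\le\tau\le\mathrm{poly}(S,\log T)$ such that*

$$\sum_{k>\tau}(k+1)\beta^kZ_k^\pi\preceq\rho Z^\pi,\qquad \rho:=\frac1{2(\tau+3)T}. \tag{8}$$

*Proof:* Stack $x_k$, $\hat x_k$, a register for $\zeta_0,\dots,\zeta_{N-1}$ and the constant $1$. Given the losses, the second moment of this vector evolves by a linear map depending only on $(k,\gamma_k)$. By independence, averaging over an unspecified $\gamma_i$ replaces the $i$th map by its mean. This computes the conditional moments, and likewise $Z_k^\pi$, without enumerating loss patterns.

For $k\ge N$, the second moment of $(x_k-\hat x_k,\hat x_k)$ obeys a time-invariant affine recursion. Write $A_1:=A(I-\gamma_kMC)$ and $A_2:=A+BK$. The linear part of the recursion is block triangular, with diagonal blocks

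$$\mathbb E\{A_1\otimes A_1\},\quad \mathbb EA_1\otimes A_2,\quad A_2\otimes\mathbb EA_1,\quad A_2\otimes A_2 .$$

All four are Schur stable. Appending a constant coordinate gives a linear recursion whose matrix $\mathcal A$ is rational, has order $d\le\mathrm{poly}(S)$ and has spectral radius $1$. Hence $Z^\pi$ is finite and is obtained by inverting $I-\beta\mathcal A$.

Schur triangularisation gives $\|\mathcal A^k\|\le\sum_{j<d}\binom kj\|\mathcal A\|_F^j$. The range of $Z_k^\pi$ lies in that of $Z^\pi$. Since $Z^\pi$ is a rational matrix of polynomial size, its least nonzero eigenvalue is at least $2^{-\mathrm{poly}(S)}$. Therefore

$$Z_k^\pi\preceq(2k+2)^{\mathrm{poly}(S)}Z^\pi\qquad\text{for all }k.$$

As $\beta<1$ is fixed, (8) holds when $\tau$ is a sufficiently large polynomial in $S$ and $\log T$. ∎

**Theorem 4.** *Let Assumption 1 hold, and let $T$, $1/\delta$ and $1/\eta$ be positive integers. There is a randomised algorithm that returns a $(T,\delta)$-certificate with probability at least $1-\eta$, in time*

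$$T\,\delta^{-2}\,\mathrm{poly}\bigl(S,\log(T/\delta\eta)\bigr).$$

*Its output has size $\mathrm{poly}(S,\log(T/\delta\eta))$.*

*Proof:* Take $\tau$ and $\rho$ from Lemma 3 and put $X:=Z^\pi_{xx}$. A *scenario* is a tuple $\omega=(k,\gamma_0,\dots,\gamma_k)$ with $k\le\tau$. Let $\mathbb P(\omega)$ be the probability of its loss pattern. Under the plan, define

$$X(\omega):=\mathbb E\{x_kx_k^\top\mid\gamma_0,\dots,\gamma_k\},\qquad s(\omega):=\operatorname{tr}\bigl(X^\dagger X(\omega)\bigr).$$

Then

$$\bar s:=\sum_\omega\beta^k\mathbb P(\omega)s(\omega)\le\operatorname{tr}(X^\dagger X)\le n_x.$$

Let $Y(\omega)$ denote either $P_k$ or $P_k^--P_k$, and let $\mathcal Y$ denote $\mathcal P$ or $\Theta$ accordingly. Gaussian conditioning computes $Y(\omega)$ in time $\mathrm{poly}(S,\tau)$. We have $P_k^-\preceq X(\omega)$, and the range of $X(\omega)$ lies in that of $X$. Hence

$$0\preceq Y(\omega)\preceq X(\omega)\preceq s(\omega)X. \tag{9}$$

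Draw $\omega$ with probability $\beta^k\mathbb P(\omega)s(\omega)/\bar s$. To do so, draw $k$ and then $\gamma_0,\dots,\gamma_k$ in turn. Lemma 3 supplies each conditional probability in polynomial time. Set

$$V:=\frac{\bar s}{s(\omega)}Y(\omega)+\rho X .$$

If $\bar s=0$, every $Y(\omega)$ vanishes and we set $V:=\rho X$.

The mean $\bar V$ of $V$ is $\rho X$ plus the series for $\mathcal Y$ truncated at $\tau$. By (8) and (9),

$$\mathcal Y\preceq\bar V\preceq\mathcal Y+\rho X,\qquad \rho X\preceq\bar V,\qquad 0\preceq V\preceq(1+n_x/\rho)\bar V .$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), applied on the range of the mean. If a random matrix $V$ of order $n_x$ satisfies $0\preceq V\preceq\varrho\,\mathbb EV$, then the average of $n$ independent copies lies between $(1-\delta/4)\mathbb EV$ and $(1+\delta/4)\mathbb EV$, except with probability at most $2n_x\exp(-n\delta^2/48\varrho)$. Thus $O(n_x\rho^{-1}\delta^{-2}\log(4n_x/\eta))$ samples suffice for both choices of $Y$ together.

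To keep the numbers short, write each sample as $V=X(X^\dagger VX^\dagger)X$ and round the middle factor to a symmetric matrix with polynomially many binary places. With enough places, the change in $V$ lies between $\pm(\delta\rho/12)X$. The rounded average then lies between $(1\pm\delta/3)\bar V$. Dividing it by $1-\delta/3$ gives a matrix $\hat Y$ with

$$\mathcal Y\preceq\hat Y\preceq(1+\delta)\mathcal Y+2\rho X. \tag{10}$$

This defines $\hat P$ and $\hat\Theta$ within the stated time and size.

It remains to verify (6). Let $\check Z:=\sum_k(k+1)\beta^kZ_k^\pi$. By (8), $\check Z\preceq(\tau+2)Z^\pi$. Since $(Z^\pi_{k+1})_{xx}\succeq FZ_k^\pi F^\top$, we also have

$$\check Z_{xx}\succeq\beta F\check ZF^\top+X .$$

Together with Lemma 2(i) and (10), this shows that $W:=(1+\delta)W^\kappa+2\rho\check Z$ satisfies (4). Finally,

$$\hat J(W)\le(1+\delta)J(\kappa)+2\rho(\tau+2)J(\pi)+2\rho\operatorname{tr}(QX)\le(1+\delta)J(\kappa)+J(\pi)/T,$$

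and the same calculation applies to $\hat G$. ∎

The plant in Theorem 4 need not be stable. The plan enters through (9): a loss pattern on which the Kalman filter does badly is also one on which the plan does badly.

## 5 Hard estimation problems

This section encodes a formula in a sequence of scalar measurements. If the formula is satisfiable, a loss event of probability roughly $2^{-n}$ hides a target variable. Otherwise every event that hides the target is far less likely.

Fix positive integers $\Delta$, $g$ and $c$. Consider a formula with $n$ variables and at most $\Delta n$ clauses. By adding unused variables we may assume that $g$ divides $n$. Put

$$b:=n/g,\qquad \ell:=4(c+1)g^2,\qquad T:=2^{n+3b}. \tag{11}$$

Throughout, $n$ is sufficiently large. Terms written $o(n)$ may depend on all the fixed parameters, but the constant in an exponent $O(b)$ is absolute.

### 5.1 A code with short blocks

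**Lemma 5.** *In time $2^{O(b)+o(n)}$ one can construct $2^{o(n)}$ pairs $(\Xi,t)$, where $\Xi$ is an integer matrix with $\nu$ columns and $t\in\{0,1\}^\nu$ has $\|t\|^2\le2^b$. The $\nu$ coordinates form at most $g2^b$ blocks, each of a length $r$ that is polylogarithmic in $n$. The pairs have the following properties.*

*(i) If the formula is satisfiable, then for some pair there is $\chi\in\ker\Xi$ with exactly $g$ nonzero blocks, $t^\top\chi=1$ and $\|\chi\|^2\le2^{o(n)}$.*

*(ii) If it is unsatisfiable, then for every pair each nonzero $\chi\in\ker\Xi$ has more than $\ell$ nonzero blocks.*

*Proof:* We first replace the formula by polynomial equations in few variables. Let $d:=\lceil\log^2n\rceil$ and $d':=\lceil\Delta n/d\rceil$. Arrange the clauses in a $d\times d'$ array, repeating clauses if necessary. Let $q_1,\dots,q_{d'}$ be the first $d'$ primes exceeding $d$. Each is polynomially bounded in $n$, so their product $q$ is $2^{o(n)}$.

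Split the variables into $g$ groups of size $b$. To an assignment of group $i$, associate the vector $\phi^{(i)}\in\{0,\dots,q-1\}^d$ determined by the following congruences. Modulo $q_l$, the entry $\phi^{(i)}_j$ is $0$ if the assignment makes a literal of clause $(j,l)$ true, and is $1$ otherwise. Let $\Phi_i$ be the set of distinct vectors obtained, so that $|\Phi_i|\le2^b$.

For a full assignment, $\sum_j\prod_i\phi_j^{(i)}$ is congruent modulo $q_l$ to the number of violated clauses in column $l$. This number is at most $d<q_l$. Hence the formula is satisfiable if and only if, for some integer $0\le k<dq^{g-1}$, the polynomial

$$\Psi(\phi^{(1)},\dots,\phi^{(g)}):=\sum_{j=1}^d\prod_{i=1}^g\phi^{(i)}_j-kq$$

has a zero in $\Phi_1\times\dots\times\Phi_g$. We construct one pair for each of these $2^{o(n)}$ values of $k$.

For $\phi\in\mathbb R^d$, let $[\phi]$ be the vector of all its monomials of degree at most $\ell$. It lies in a space $\mathbb V$ of dimension $\binom{d+\ell}{\ell}$. A polynomial $f$ of degree at most $\ell$ in each $\phi^{(i)}$ defines, through its coefficients, a linear functional on $\mathbb V^{\otimes g}$ satisfying

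$$\bigl\langle f,[\phi^{(1)}]\otimes\dots\otimes[\phi^{(g)}]\bigr\rangle=f(\phi^{(1)},\dots,\phi^{(g)}).$$

The vector $\chi$ has one block $\mu_{i,\phi}\in\mathbb V^{\otimes g}$ for each $i$ and each $\phi\in\Phi_i$. Thus $r=\binom{d+\ell}{\ell}^g$. The equations $\Xi\chi=0$ express three conditions:

1. Each $\mu_{i,\phi}$ lies in $\mathbb V^{\otimes(i-1)}\otimes[\phi]\otimes\mathbb V^{\otimes(g-i)}$.
2. The sum $\mu:=\sum_{\phi\in\Phi_i}\mu_{i,\phi}$ is the same for all $i$.
3. We have $\langle\Psi f,\mu\rangle=0$ for every monomial $f$ of degree at most $\ell-1$ in each $\phi^{(i)}$.

These are at most $2^{b+o(n)}$ linear equations with integer coefficients of magnitude $2^{o(n)}$. Define $t$ by $t^\top\chi=\sum_{\phi\in\Phi_1}\langle1,\mu_{1,\phi}\rangle$.

For (i), take a zero $(\phi^{(1)},\dots,\phi^{(g)})$ of $\Psi$. Set the $g$ blocks $\mu_{i,\phi^{(i)}}$ equal to $[\phi^{(1)}]\otimes\dots\otimes[\phi^{(g)}]$, and set all other blocks to zero. The three conditions hold, $t^\top\chi=1$, and $\|\chi\|^2\le grq^{2g\ell}=2^{o(n)}$.

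For (ii), suppose that $\chi\in\ker\Xi$ has at most $\ell$ nonzero blocks. Let $\Phi_i'\subseteq\Phi_i$ index those in group $i$. For each $\phi\in\Phi_i'$, some product of at most $\ell-1$ affine functions equals $1$ at $\phi$ and $0$ on the rest of $\Phi_i'$. In particular the vectors $[\phi]$, $\phi\in\Phi_i'$, are linearly independent. Let $\mathbb V_i$ be their span.

By conditions 1 and 2, the tensor $\mu$ lies in $\mathbb V^{\otimes(i-1)}\otimes\mathbb V_i\otimes\mathbb V^{\otimes(g-i)}$ for every $i$. The intersection of these spaces is $\mathbb V_1\otimes\dots\otimes\mathbb V_g$, so

$$\mu=\sum_{\boldsymbol\phi\in\Phi_1'\times\dots\times\Phi_g'}\sigma_{\boldsymbol\phi}\,[\phi^{(1)}]\otimes\dots\otimes[\phi^{(g)}]$$

for some scalars $\sigma_{\boldsymbol\phi}$. By linearity, condition 3 holds when $f$ is the product of the $g$ interpolating polynomials belonging to $\boldsymbol\phi$. This gives $\sigma_{\boldsymbol\phi}\Psi(\boldsymbol\phi)=0$. Since the formula is unsatisfiable, $\Psi(\boldsymbol\phi)\ne0$. Hence $\mu=0$. Conditions 1 and 2 and linear independence now force every block to vanish. ∎

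### 5.2 Transmission over the lossy channel

Fix a pair $(\Xi,t)$. Let $\Pi$ be the orthogonal projector onto $\ker\Xi$ and let $\xi\sim\mathcal N(0,\Pi)$. Let $h$ be the least integer with $p^{gh}\le2^{-n-b}$. Then $h$ grows linearly with $n$, so $h\ge r$.

Regard each block of $\xi$ as the coefficients of a univariate polynomial of degree less than $r$. Its values at $1,\dots,h$ are the *symbols* of the block, and any $r$ of them determine the block. List all symbols as $f_0^\top\xi,\dots,f_{m-1}^\top\xi$, where the $f_k$ are integer vectors and $2\le m\le2^{b+o(n)}$. The measurements are $y_k=f_k^\top\xi+v_k$, with

$$\Sigma_v:=\Lambda^{-\nu}\,T^{-c-1}\,2^{-2^b},\qquad \Lambda:=\|\Xi\|_F^2+\sum_k\|f_k\|^2. \tag{12}$$

All these data can be computed in time $2^{O(b)+o(n)}$. The least mean-square error in estimating the target $t^\top\xi$ is

$$\mathcal E:=\mathbb E\{\operatorname{Var}(t^\top\xi\mid\mathcal I_{m-1})\}.$$

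For every loss pattern, the conditional variance is at most $t^\top\Pi t\le2^b$.

**Proposition 6.** *If the formula is satisfiable, then $\mathcal E\ge2^{b/2}\cdot2^b/T$ for some pair. If it is unsatisfiable, then $\mathcal E\le T^{-c}\cdot2^b/T$ for every pair.*

*Proof:* Take $\chi$ from Lemma 5(i). With probability $p^{gh}>p^g2^{-n-b}$, all symbols of its $g$ nonzero blocks are lost. On this event $\operatorname{Cov}(\chi^\top\xi,y_k)=f_k^\top\chi=0$ for every received $y_k$. The Gaussian variable $\chi^\top\xi$ is then independent of the received data. It has variance $\|\chi\|^2$ and covariance $1$ with the target, so the conditional variance of the target is at least $\|\chi\|^{-2}$. Therefore

$$\mathcal E\ge2^{-n-b-o(n)}\ge2^{-n-3b/2}=2^{b/2}\cdot2^b/T .$$

Now let the formula be unsatisfiable. Call a block *damaged* if fewer than $r$ of its symbols arrive. Because $r$ is polylogarithmic, this has probability at most

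$$r(h/p)^rp^h\le2^{-b-b/g+o(n)}.$$

Different blocks are damaged independently. The probability that more than $\ell$ are damaged is therefore at most

$$\bigl(g2^b\cdot2^{-b-b/g+o(n)}\bigr)^{\ell+1}=2^{-(\ell+1)n/g^2+o(n)}\le\tfrac12T^{-c-1},$$

by (11) and $T\le2^{4n}$. This event contributes at most $\frac122^bT^{-c-1}$ to $\mathcal E$.

Suppose instead that at most $\ell$ blocks are damaged. A vector in $\ker\Xi$ whose received symbols all vanish is zero on every undamaged block, and so is zero by Lemma 5(ii). Consequently

$$\Xi^\top\Xi+\sum_k\gamma_kf_kf_k^\top$$

is a positive definite integer matrix. Its determinant is at least $1$ and its trace is at most $\Lambda$, so its least eigenvalue is at least $\Lambda^{-\nu}$. The least squares estimate of $\xi$ within $\ker\Xi$ thus has error covariance at most $\Sigma_v\Lambda^\nu I$. By (12), the resulting error for the target is at most $\frac122^bT^{-c-1}$. Adding the two contributions completes the proof. ∎

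## 6 Lower bound on computation

We can now show that the dependence on $T$ in Theorem 4 is optimal. The *zero plan* has $N=1$ and all gains and offsets equal to zero. It is a valid plan whenever $A$ is Schur stable.

**Theorem 7.** *Let Assumptions 1 and 2 hold. Fix rationals $\beta,\lambda\in(0,1)$, a number $\alpha\in(0,1)$ and positive integers $a,c$. No randomised algorithm running in time $O(T^{1-\alpha}S^a)$ can, for all instances and all integers $T\ge2$, perform any one of the following tasks with probability at least $2/3$:*

*(a) Return a number $\hat\epsilon$ with $\epsilon^*\le\hat\epsilon\le T^c\epsilon^*+G(\pi)/T$.*

*(b) Return a $(T,1)$-certificate.*

*(c) Given an $\epsilon$ for which (2) is feasible, return the mean first input $\mathbb Eu_0$ of some admissible policy $\kappa$ with*

$$G(\kappa)\le\tfrac98\epsilon+G(\pi)/T,\qquad J(\kappa)\le T^cJ^*(\epsilon)+J(\pi)/T.$$

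*This holds even when $n_u=n_y=1$, $A$ is nilpotent and $\pi$ is the zero plan.*

*Proof:* We embed the estimation problem of Section 5.2 in a plant, show that each task separates the two cases of Proposition 6, and then choose $g$.

*The plant.* Take three shift registers of length $m$. Each emits one entry per step and is refilled with zeros. For a rational $\theta\ge0$, load them so that their outputs for $0\le k<m$ are

$$o^y_k=f_k^\top\xi,\qquad o_k^J=t^\top\xi\cdot\mathbf 1_{\{k=m-1\}},\qquad o_k^G=o_k^J+\theta\cdot\mathbf 1_{\{k=0\}}.$$

Add two scalar states, initially zero, with

$$x^J_{k+1}=u_k-o^J_k,\qquad x^G_{k+1}=u_k-o^G_k .$$

Set $y_k=o_k^y+v_k$, $\Sigma_w=0$, $Hx=x^G$, $x^\top Qx=(x^J)^2$ and $R=\beta T^{-c-1}$.

This is a time-invariant system of the form (1), with one input, one output and nilpotent $A$. The initial state is affine in $\xi$, so $\hat x_0$ and $\Sigma_0$ are rational. The measurements do not depend on the inputs.

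Write $U:=\beta^m2^b/T$. Proposition 6 states that

$$\begin{aligned}\beta^m\mathcal E&\ge2^{b/2}U&&\text{for some pair, if the formula is satisfiable,}\\ T^c\beta^m\mathcal E&\le U&&\text{for every pair, otherwise.}\end{aligned}\tag{13}$$

For any admissible policy with $\bar u:=\mathbb Eu_0$, Jensen's inequality and the definition of $\mathcal E$ give

$$G(\kappa)\ge\beta(\bar u-\theta)^2+\beta^m\mathcal E,\qquad J(\kappa)\ge\beta\bar u^2. \tag{14}$$

The zero plan satisfies

$$G(\pi)/T\le\beta\theta^2/T+U,\qquad J(\pi)/T\le U. \tag{15}$$

Let $\kappa_0$ apply $u_{m-1}=\mathbb E\{t^\top\xi\mid\mathcal I_{m-1}\}$, and zero input at all other times. Then

$$G(\kappa_0)=\beta\theta^2+\beta^m\mathcal E,\qquad J(\kappa_0)\le\beta^m\mathcal E+R\beta^{m-1}2^b=\beta^m\mathcal E+T^{-c}U. \tag{16}$$

Changing its first input to $\theta$ attains $G=\beta^m\mathcal E$. Hence $\epsilon^*=\beta^m\mathcal E$, and this value is attained.

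*Task (a).* Take $\theta=0$. By (13) and (15), an unsatisfiable formula gives $\hat\epsilon\le2U$ for every pair. A satisfiable formula gives $\hat\epsilon\ge2^{b/2}U>2U$ for some pair.

*Task (b).* Again take $\theta=0$. The state $x^G_k$ is determined by $\mathcal I_{k-1}$ unless $k=m$. Therefore

$$H(\mathcal P+\Theta)H^\top=\sum_k\beta^k\,\mathbb E\{HP_k^-H^\top\}=\beta^m\mathcal E=\epsilon^* .$$

Given a certificate, put $\hat\epsilon:=H(\hat P+\hat\Theta)H^\top$, so that $\hat\epsilon\ge\epsilon^*$. Every $W$ satisfying (4) has $W_{xx}\succeq\hat\Theta$, and hence $\hat G(W)\ge\hat\epsilon$. By (6), $\hat\epsilon\le2\epsilon^*+G(\pi)/T$. On these instances a certificate thus solves task (a), and no SDP has to be solved.

*Task (c).* Let $\theta$ range over the integer powers of $7/8$ for which

$$\epsilon:=2\beta\theta^2\in\bigl[2^{b/2}U,\ \beta^m2^{b+1}\bigr].$$

There are $O(n)$ such values, each with $O(m+n)$ bits. For all of them, $U\le2^{1-b/2}\beta\theta^2$.

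Suppose that the formula is unsatisfiable. By (13) and (16), the policy $\kappa_0$ is feasible in every one of these instances and $T^cJ^*(\epsilon)\le2U$. By (14) and (15), a correct answer satisfies $\beta\bar u^2\le3U$. Hence $\bar u<\theta/10$.

Suppose that the formula is satisfiable, and take the pair given by (13). Then $2^{b/2}U\le\beta^m\mathcal E\le\beta^m2^b$. Successive values of $\epsilon$ have ratio $49/64>3/4$, so one of them satisfies

$$\tfrac34\epsilon<\beta^m\mathcal E\le\epsilon .$$

That instance is feasible. By (14) and (15), a correct answer satisfies

$$\beta(\bar u-\theta)^2\le\tfrac38\epsilon+\beta\theta^2/T+U=\bigl(\tfrac34+o(1)\bigr)\beta\theta^2 .$$

Hence $\bar u>\theta/10$. It therefore suffices to accept the formula when some instance returns $\bar u>\theta/10$. Infeasible instances arise only from satisfiable formulas, so their outputs cannot cause an error.

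*Running time.* Stop each call after $100$ times its time bound. On a valid instance, the threshold test above is then correct with probability at least $0.65$. Taking the majority of $O(n)$ runs makes all $2^{o(n)}$ tests on valid instances correct together with probability at least $2/3$.

The size and construction time of each instance are at most $2^{C_0b+o(n)}$, where $C_0$ is an absolute constant. Satisfiability is thus decided in time

$$2^{(1-\alpha)(n+3b)+aC_0b+o(n)} .$$

Choose $g\ge4(3+aC_0)/\alpha$. The time is then $O(2^{(1-\alpha/2)n})$ for every fixed $\Delta$, which contradicts Assumption 2. ∎

**Corollary 8.** *Under Assumptions 1 and 2, a $(T,1)$-certificate can be computed in randomised polynomial time when $T=S^j$ for any fixed integer $j\ge1$. None of the tasks (a)–(c) can be performed in randomised polynomial time with a factor $T(S)$ satisfying $\log T(S)/\log S\to\infty$.*

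*Proof:* The first statement follows from Theorem 4. By (12), the hard instances have $S\ge2^b$, so the value of $T$ in (11) is at most $S^{g+3}$. It is therefore eventually smaller than $T(S)$, and the additive terms in the three tasks are at most those used in the proof of Theorem 7. For tasks (a) and (c), read the relative factor as any fixed power of $S$. Since $S\le2^{C_0b+o(n)}$, such a factor is at most a fixed power of the value in (11). The proof of Theorem 7 with $\alpha=1/2$ then applies. ∎

To be explicit, the second statement of Corollary 8 is proved for tasks (a) and (c) only with the relative factor $T^c$ replaced by a fixed power of $S$. It makes no claim when that factor is itself superpolynomial.

**Remark 9.** The use of the zero plan does not weaken Theorem 7. An algorithm may spend its time optimising $K$, $M$, $N$ and the remaining parameters in (3), or may abandon (3) altogether. Measuring its error against a plan with smaller $G$ and $J$ only makes the tasks harder. In task (c) the policy is arbitrary, so it may be nonlinear and may re-optimise at every later time.

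## 7 Example

The following example shows, without any complexity assumption, that every plan can be exponentially conservative. It is a finite-horizon version of the known gap between the modified Riccati equation and the Kalman filter (Sinopoli et al., 2004; Elia, 2005).

Use the plant of Section 6 with $\theta=0$, $\lambda=1/2$, $\xi\sim\mathcal N(0,I_r)$, $m=4r$ and

$$f_k=(1,k+1,\dots,(k+1)^{r-1})^\top .$$

Choose $\Sigma_v$ so small that any $r$ measurements determine each coordinate of $\xi$ with mean-square error at most $\exp(-r/2)$.

**Proposition 10.** *There is a coordinate vector $t$ such that $\epsilon^*\le2\beta^m\exp(-r/2)$, whereas $G(\pi)\ge\beta^m/16$ for every plan $\pi$, whatever its horizon and gains.*

*Proof:* By Hoeffding's inequality, fewer than $r$ measurements arrive with probability at most $\exp(-r/2)$. This gives the bound on $\epsilon^*$ for every coordinate vector $t$.

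Unrolling (3) shows that, under any plan, $u_{m-1}$ is a function of the losses plus a sum of terms of the form

$$\varphi_i(\gamma_i,\dots,\gamma_{m-1})\,\gamma_iy_i,\qquad i<m. \tag{17}$$

Define $e_0:=\xi$, $\bar\Sigma_j:=\mathbb E\{e_je_j^\top\}$ and

$$e_{j+1}:=e_j-\gamma_j\frac{\bar\Sigma_jf_j}{f_j^\top\bar\Sigma_jf_j+\Sigma_v}\,(f_j^\top e_j+v_j).$$

Let $\mathcal H_j$ be the span of the terms (17) with $m$ replaced by $j$. Since $f_j^\top e_j+v_j=y_j-f_j^\top(\xi-e_j)$, the entries of $\xi-e_j$ lie in $\mathcal H_j$.

We show by induction that $e_j$ is orthogonal to $\mathcal H_j$. Given $\gamma_j$, the vector $e_{j+1}$ is a constant matrix times $e_j$ plus independent noise. It is therefore orthogonal to the terms with $i<j$. Given $\gamma_j=1$, it is also orthogonal to $f_j^\top e_j+v_j$ by the choice of gain, and hence to $y_j$. This completes the induction.

The vector $e_m$ also has zero mean given the losses. Hence $G(\pi)\ge\beta^mt^\top\bar\Sigma_mt$ for every plan. Finally,

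$$\det\bar\Sigma_{j+1}=\Bigl(1-\lambda\frac{f_j^\top\bar\Sigma_jf_j}{f_j^\top\bar\Sigma_jf_j+\Sigma_v}\Bigr)\det\bar\Sigma_j\ge\tfrac12\det\bar\Sigma_j .$$

Thus $\det\bar\Sigma_m\ge16^{-r}$. By Hadamard's inequality, some diagonal entry of $\bar\Sigma_m$ is at least $1/16$, and we take $t$ to be the corresponding coordinate vector. ∎

The zero plan has $G(\pi)=\beta^m$ here. By (7), a $(T,1)$-certificate gives $\hat\epsilon\le\beta^m(4\exp(-r/2)+1/T)$. For all $T\le\exp(r/2)$, the constraint value of every plan is therefore at least $T/80$ times $\hat\epsilon$.

## 8 Conclusion

For Gaussian noise and a fixed discount factor and arrival probability, the conservatism of fixed-gain predictions can be reduced by a factor $T$, up to a small relative error. This takes sampling effort nearly linear in $T$ and the solution of one SDP. Under randomised SETH, no method achieves the same reduction with a smaller power of $T$, whether it certifies feasibility or only computes a first input.

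Two limitations remain. The upper bound is measured against the predicted policy rather than the realised cost of its receding horizon implementation. The lower bound uses plants of growing order with very small measurement noise, so it does not exclude faster methods when the order or the signal-to-noise ratio is bounded.
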